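\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Suitably Chosen Small Relative Errors Accelerate the Boosted DC Algorithm When the Second Component Is Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the relative error tolerance of the Inexact nonmonotone Boosted Difference of Convex Algorithm (InmBDCA) can be used to accelerate it, however small the tolerance is. We consider $\phi=g-h$, where both components are strongly convex, $g$ has modulus $L$ and may be nondifferentiable, and $\nabla h$ is $(L+\mu)$-Lipschitz. For every fixed positive admissible tolerance, we give deterministic rules for choosing the errors, the stepsizes, and the nonmonotonicity parameters. If $\mu=0$, so that $\phi$ is convex, then accuracy $\varepsilon$ is reached from distance $R$ to a minimizer in $O(8^{\log^*\kappa}\sqrt\kappa)$ iterations, where $\kappa=LR^2/\varepsilon\ge1$ and $\log^*$ is the iterated logarithm. This is Nesterov's optimal order up to the factor $8^{\log^*\kappa}$. In particular, gradient descent on smooth convex functions attains this bound while every step stays within an arbitrarily small fixed angle of the current negative gradient. We also obtain accelerated linear convergence for $\mu=0$ under quadratic growth. For nonconvex problems with $\mu$ at most half of the tolerance, the leading term of the known complexity bound is multiplied by $O(8^{\log^*(L/\mu)}\sqrt{\mu/L})$.
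\end{abstract}

\section{Introduction}

This paper concerns the minimization of a {\em Difference of Convex} (DC) function $\phi=g-h$. The basic method for this problem is the DC Algorithm (DCA) \cite{PL}, which linearizes $h$ at the current point $x^k$ and moves to the minimizer $y^k$ of the resulting convex function. The Boosted DC Algorithm \cite{AFV,AV} continues beyond $y^k$ along $d^k=y^k-x^k$. When $g$ is nondifferentiable, this direction may increase $\phi$, and a nonmonotone linesearch was introduced in \cite{FSS} for that reason. Ferreira, Mordukhovich, Santos, and Souza \cite{FMSS} then allowed the subproblem to be solved with a {\em relative error} of at most $\theta\|d^k\|$. For the resulting method, called InmBDCA, they proved criticality of accumulation points and a bound of order $1/\sqrt N$ on the shortest of the first $N$ directions. They state that the inexact method outperforms its exact predecessors in practice, and they leave convergence rates for future research.

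The purpose of boosting is speed, so the main question is how fast such a method can be. The worst-case complexity of DCA is that of steepest descent \cite{GT}. For smooth components, a fixed boost improves it by a constant factor \cite{AKT}. The bound in \cite{FMSS} has the same order and deteriorates as $\theta$ grows. Other variants of DCA add momentum \cite{OT,WCP}, which takes them outside the boosted scheme. When $g$ is a multiple of $\|\cdot\|^2$, exact boosting is gradient descent with long steps. Such steps reduce the iteration count from $\kappa$ to $\sqrt\kappa$ on quadratics \cite{Y}. For general smooth convex functions, the best bound known to us is of order $\kappa^{\log_{1+\sqrt2}2}\approx\kappa^{0.786}$ \cite{AP,GSW}, compared with $\sqrt\kappa$ for Nesterov's method \cite{N83}. Relative errors are usually analyzed as adversarial perturbations that slow a method down \cite{KGT} or endanger acceleration \cite{GDH}.

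Here we let the user {\em choose} the error within the tolerance. Suppose that $g$ is strongly convex with modulus $L$ and that $\nabla h$ is $(L+\mu)$-Lipschitz, and put $\tau:=\theta/L$. Under the standing assumptions of \cite{FMSS}, we prove the following for every admissible $\theta>0$.
\begin{itemize}
\item[\bf(i)] If $\mu=0$, then for each $A\ge1$, a run of
$$O\Big(\tau^{-1}\sqrt{\log(1/\tau)}\;8^{\log^*A}\sqrt A\Big)$$
iterations produces a point $y^k$ with $\phi(y^k)\le\phi(u)+L\|u-x^0\|^2/(2A)$ for all $u$ (Theorem~\ref{main}). DCA needs order $A$ iterations for this guarantee. The order $\sqrt A$ is optimal for gradient methods, and $\log^*A\le4$ for $A\le10^{10^6}$.
\item[\bf(ii)] If $\mu=0$ and $\phi$ has quadratic growth, then the whole sequence converges linearly, with the corresponding square-root dependence on the condition number (Theorem~\ref{linear}).
\item[\bf(iii)] If $0<\mu\le\theta/2$, so that $\phi$ may be nonconvex, then for fixed $\tau$ the leading term of the complexity bound in \cite{FMSS} is multiplied by $O(8^{\log^*(L/\mu)}\sqrt{\mu/L})$ (Theorem~\ref{nonconvex}).
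\end{itemize}
The gradient of $h$ is evaluated only at the iterates, and the nonmonotonicity parameter is chosen so that each trial step is accepted. Proposition~\ref{lower} shows that long boosts are needed for these rates, and so is nonmonotonicity when the Armijo constant is fixed. We prove no lower bound for exact directions with unrestricted steps, and we do not treat nondifferentiable $h$.

A momentum term cannot simply be declared to be the error, because in an accelerated method it is typically much longer than $d^k$. Our main tool is a {\em steering step}, which uses the error to bring the iterate and an auxiliary target together at a geometric rate. The targets come from Nesterov's scheme \cite{N83}, wrapped around an inner routine in the manner of \cite{MS,LMH}. The target is corrected by an inequality derived from an inexact subproblem solution, in the spirit of \cite{SS}. One such layer loses a logarithmic factor, and nesting the construction in itself reduces the loss to $8^{\log^*A}$. For (iii) we use proximal convexification, as do the momentum methods of \cite{CDHS,KMM}, and show that it also fits within the tolerance.

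The paper is organized as follows. Section~\ref{s2} collects facts from convex analysis, and Section~\ref{s3} states the problem and recalls InmBDCA. Section~\ref{s4} introduces the steering step, and Section~\ref{s5} explains how to choose its targets. Section~\ref{s6} derives the rates for convex objectives. Section~\ref{s7} contains the nonconvex complexity bound and the lower bounds. Section~\ref{s8} concludes.

\section{Preliminaries from Convex Analysis}\label{s2}

The facts recalled here can be found in \cite[Chapter~5]{B}. If $f\colon\R^n\to\R$ is strongly convex with modulus $\sigma$, then
\begin{equation}\label{sc}
f(u)\ge f(x)+\la\xi,u-x\ra+\tfrac\sigma2\|u-x\|^2\quad\text{for all }u,x\in\R^n,\ \xi\in\partial f(x).
\end{equation}
A differentiable convex function $f$ has an $M$-Lipschitz gradient if and only if
\begin{equation}\label{sm}
f(u)\le f(x)+\la\nabla f(x),u-x\ra+\tfrac M2\|u-x\|^2\quad\text{for all }u,x\in\R^n.
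\end{equation}
For $g$ strongly convex with modulus $L$, let $Y(w)$ be the unique minimizer of $g-\la w,\cdot\ra$. Then $y=Y(w)$ if and only if $w\in\partial g(y)$, and
\begin{equation}\label{coco}
L\|Y(w)-Y(w')\|^2\le\la Y(w)-Y(w'),w-w'\ra\quad\text{for all }w,w'\in\R^n.
\end{equation}
In particular, $Y$ is $(1/L)$-Lipschitz.

We write $B(u,r)$ for a closed ball. For $A\ge1$, the {\em iterated logarithm} $\log^*A$ is the least $i\ge0$ with $\exp^{(i)}(1)\ge A$, where $\exp^{(i)}$ is the $i$-fold composition of the exponential.

\section{Problem Statement and Discussions}\label{s3}

We study the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x)
\end{equation}
under the following {\em standing assumptions}, of which the first two are those of \cite{FMSS}:
\begin{itemize}
\item[(H1)] $g,h\colon\R^n\to\R$ are strongly convex with modulus $\sigma>0$.
\item[(H2)] $\bar\phi:=\inf\phi>-\infty$.
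\item[(H3)] For some $L\ge\sigma$ and $\mu\ge0$, the function $g$ is strongly convex with modulus $L$, and $h$ has an $(L+\mu)$-Lipschitz gradient.
\end{itemize}

\begin{remark}
Given (H1), assumption (H3) holds with some $\mu$ whenever $\nabla h$ is Lipschitz. It implies that $\phi+\frac\mu2\|\cdot\|^2$ is convex. The model case is $\phi=f+r$, where $r$ is convex and $f$ is smooth with curvature between $-\mu$ and $L-\sigma$. One then takes $g=r+\frac L2\|\cdot\|^2$ and $h=\frac L2\|\cdot\|^2-f$.
\end{remark}

We now recall the algorithm of \cite{FMSS}, with exact gradients of $h$.

\begin{algorithm}[InmBDCA]\label{A1}\leavevmode
\begin{description}
\item[Step 1.] Take $\rho>0$, $\theta\in[0,\sigma/2)$, $\beta\in(0,1)$, and $x^0\in\R^n$. Put $k:=0$.
\item[Step 2.] Find $(y^k,\xi^k)$ such that
\begin{equation}\label{adm}
\xi^k\in\partial g(y^k),\qquad\|\xi^k-\nabla h(x^k)\|\le\theta\|y^k-x^k\|.
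\end{equation}
\item[Step 3.] Put $d^k:=y^k-x^k$, and stop if $d^k=0$. Otherwise select $\nu_k,\bar\lambda_k\ge0$, and let $\lambda_k$ be the first of the numbers $\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots$ for which
$$\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2+\nu_k.$$
\item[Step 4.] Put $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one, and return to Step~2.
\end{description}
\end{algorithm}

The method in \cite{FMSS} also permits $\varepsilon_k$-subgradients of $h$. We take $\varepsilon_k=0$. Otherwise momentum could be inserted directly, since the gradient at an extrapolated point is an $\varepsilon_k$-subgradient at $x^k$ for some $\varepsilon_k$.

Each of our iterations is specified by a pair satisfying \eqref{adm} and a number $t_k\ge1$. We then set
\begin{equation}\label{nu}
\bar\lambda_k:=t_k-1,\qquad
\nu_k:=\max\big\{0,\ \phi(y^k+\bar\lambda_kd^k)-\phi(y^k)+\rho\bar\lambda_k^2\|d^k\|^2\big\},
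\end{equation}
so that $x^{k+1}=x^k+t_kd^k$. A finite run of this kind can be continued by DCA steps, for which $\nu_k=0$. It is therefore compatible with the condition $\sum_k\nu_k<\infty$, which is strategy (A2) in \cite{FMSS}.

From now on $\theta>0$ unless stated otherwise, and
$$\tau:=\theta/L\in(0,1/2),\qquad c:=\tau/20.$$

\section{Steered Boosted DC Algorithm}\label{s4}

In this section and the next one, we suppose that $\mu=0$. Dividing $g$, $h$, and the parameters $\sigma,\theta,\rho,\nu_k$ by $L$, we may also suppose that $L=1$. Then $\theta=\tau$ and $\sigma>2\tau$. If an iterate satisfies $Y(\nabla h(x))=x$, then it minimizes $\phi$, and we stop the algorithm with $y=x$. We disregard this trivial case.

The following iteration updates the iterate $x$ together with a {\em target} $z$. The target is only stored in memory, and no gradient is evaluated there.

\begin{algorithm}[Steering step]\label{A2}\leavevmode
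\begin{description}
\item[Step 1.] Put $D:=\|z-x\|$ and $\bar d:=Y(\nabla h(x))-x$. Define
$$e:=\frac\tau4\min\{\|\bar d\|,D\}\,\frac{z-x}{D},\qquad\xi:=\nabla h(x)+e,\qquad y:=Y(\xi),$$
where $e:=0$ if $D=0$.
\item[Step 2.] Put $d:=y-x$, $v:=e-d$, $\ell:=\|v\|$, and
$$q:=\la v,z-x\ra/\ell^2,\qquad t:=\max\{1,cD/\ell\}.$$
\item[Step 3.] If $t=1$, let the {\em weight} $a$ be the projection of $1+\tau/2+2q$ onto $[0,1]$. If $t>1$, put $a:=t$ when $q\ge t$ and $a:=0$ when $q<t$.
\item[Step 4.] Return the iterate $x^+:=x+td$ and the target $z^+:=z-av$.
\end{description}
\end{algorithm}

For $z=x$ this is a DCA step, with $a=1$ and $z^+=x^+$. We first check that Algorithm~\ref{A2} is an iteration of InmBDCA and that $v$ acts as a subgradient.

\begin{lemma}\label{cut}
In Algorithm~{\rm\ref{A2}} we have $\ell>0$ and
\begin{equation}\label{size}
4c\min\{\ell,D\}\le\|e\|\le\min\big\{\tfrac27\tau\ell,\tfrac14\tau D\big\},\qquad\tfrac67\ell\le\|d\|\le\tfrac87\ell.
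\end{equation}
The pair $(y,\xi)$ satisfies \eqref{adm}, and
\begin{equation}\label{cutineq}
\phi(u)\ge\phi(y)+\la v,u-x\ra+\tfrac{1+\tau}2\ell^2\quad\text{for all }u\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{coco}, $\|d-\bar d\|^2\le\la d-\bar d,e\ra$. Hence
$$\|v+\bar d\|=\|e-(d-\bar d)\|\le\|e\|\le\|\bar d\|/8,$$
and so $\frac78\|\bar d\|\le\ell\le\frac98\|\bar d\|$. This gives the bounds on $\|e\|$. In particular $\|e\|\le\ell/7$, which gives the bounds on $\|d\|$. It follows that $\|e\|\le\tau\|d\|/3$, and \eqref{adm} holds.

Apply \eqref{sc} to $g$ at $y$, and apply \eqref{sc} and \eqref{sm} to $h$ at $x$. This yields
\begin{align*}
\phi(u)-\phi(y)&\ge\la e,u-y\ra+\tfrac12\|u-y\|^2-\tfrac12\|u-x\|^2+\tfrac\sigma2\|d\|^2\\
&=\la v,u-x\ra+\tfrac12\ell^2+\tfrac12\big(\sigma\|d\|^2-\|e\|^2\big).
\end{align*}
Finally, $\sigma\|d\|^2-\|e\|^2\ge(2\tau-\tau^2/9)\frac{36}{49}\ell^2\ge\tau\ell^2$.
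\end{proof}

The next result is the basis of the paper. The distance between the iterate and the target contracts by a factor that depends only on $\tau$, no matter how short the DCA direction is. Roughly speaking, if $z$ is not clearly uphill from $x$, then the error tilts $d$ toward $z$ and the boost brings $x$ closer. If $z$ is clearly uphill, then \eqref{cutineq} allows $z$ to be moved downhill together with $x$.

\begin{theorem}\label{steer}
A steering step has the following properties for every $u\in\R^n$.
\begin{itemize}
\item[\bf(i)] $\|z^+-x^+\|^2\le(1-4c^2)D^2$.
\item[\bf(ii)] With $\hat a:=\min\{a,1\}$, we have $\|z^+-z\|\le\hat a(\ell+D)$ and
$$a\big(\phi(y)-\phi(u)\big)+\tfrac12\|z^+-u\|^2+c^3\hat a(\ell+D)^2\le\tfrac12\|z-u\|^2.$$
\item[\bf(iii)] If $\phi(u)\le\phi(y)$ and $x,z\in B(u,r)$, then $y,x^+,z^+\in B(u,r)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) is clear for $D=0$. For $D>0$, write $te=\zeta(z-x)$. We have $\zeta=\|e\|/D$ and $\ell\ge cD$ if $t=1$, while $\zeta=c\|e\|/\ell$ and $\ell<cD$ if $t>1$. In both cases \eqref{size} gives $4c^2\le\zeta\le\tau/4$. Since $z^+-x^+=(1-\zeta)(z-x)+(t-a)v$,
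\begin{equation}\label{exp}
\|z^+-x^+\|^2=(1-\zeta)^2D^2+(t-a)\ell^2\big(2(1-\zeta)q+t-a\big).
\end{equation}
If $a=t$, the last term vanishes. If $t=1$ and $a<1$, then $-2q\ge1-a+\tau/2$, and the last term is nonpositive because
$$(1-\tau/4)(1-a+\tau/2)\ge1-a.$$
In the remaining case $t>1$, $a=0$, and $q<t$, so the last term is at most $3t^2\ell^2=3c^2D^2$. Thus (i) follows from \eqref{exp} and $(1-4c^2)^2+3c^2\le1-4c^2$.

To prove (ii), multiply \eqref{cutineq} by any $a'\ge0$ and rearrange:
\begin{equation}\label{anya}
a'\big(\phi(y)-\phi(u)\big)+\tfrac12\|z-a'v-u\|^2+\tfrac12a'\ell^2(1+\tau+2q-a')\le\tfrac12\|z-u\|^2.
\end{equation}
Take $a'=a$, which we may assume positive. If $t=1$, then $a\le1+\tau/2+2q$ and $\ell\ge c(\ell+D)/2$. The third term of \eqref{anya} is therefore at least $a\tau\ell^2/4\ge c^3a(\ell+D)^2$. If $t>1$, then $a=t\le q$, and this term is at least $t^2\ell^2/2=c^2D^2/2\ge c^3(\ell+D)^2$. In these two cases, $\|z^+-z\|$ equals $\hat a\ell$ and $cD$, respectively. This proves (ii).

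Under the assumptions of (iii), assertion (ii) gives $z^+\in B(u,r)$, and \eqref{cutineq} gives $\la v,x-u\ra\ge\frac{1+\tau}2\ell^2$. The point $p:=x+te$ lies on the segment $[x,z]$, and $x^+=p-tv$. Using $2\|e\|\le\tau\ell$, we get
\begin{align*}
\|x^+-u\|^2&=\|p-u\|^2-2t\la v,x-u\ra-2t^2\la v,e\ra+t^2\ell^2\\
&\le\|p-u\|^2+(1+\tau)(t^2-t)\ell^2.
\end{align*}
For $t=1$ this is at most $r^2$. For $t>1$ the last term is at most $2c^2D^2$, whereas
$$\|p-u\|^2\le r^2-\zeta(1-\zeta)D^2\le r^2-2c^2D^2.$$
Hence $x^+\in B(u,r)$, and the same holds for $y\in[x,x^+]$.
\end{proof}

\section{Strategies for Choosing the Targets}\label{s5}

We now build long runs out of shorter ones. Every iteration below takes its pair $(y,\xi)$ from Step~1 of Algorithm~\ref{A2}. An {\em average} of a finite run is a convex combination $(b,F)$ of the pairs $(y,\phi(y))$ occurring in it. Since $\phi$ is convex, $\phi(b)\le F$. Also, $\phi(y)\le F$ for at least one $y$ of the run.

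\begin{definition}
An {\sc $(A,N,P)$-routine} is a deterministic rule that, from any point $x$, performs at most $N$ iterations, ends at an iterate $x'$, and returns an average $(b,F)$ and a vector $v$ such that the following hold for every $u\in\R^n$:
\begin{itemize}
\item[\rm(R1)] $\displaystyle\phi(u)\ge F+\la v,u-x\ra+\frac A2\|v\|^2+\frac{\|b-x\|^2+\|x'-x\|^2}P$.
\item[\rm(R2)] As long as all computed points $y$ satisfy $\phi(y)\ge\phi(u)$, these points and the iterates obtained from them remain in $B(u,\|x-u\|)$.
\end{itemize}
\end{definition}

Thus a routine behaves like one gradient step of size $A$. The last term in (R1) will pay for the distance that remains between an iterate and its target. The definition stays valid if $A$ is decreased or $P$ is increased. We repeatedly use the identity
\begin{equation}\label{id}
\tfrac12\|z-\Gamma v-u\|^2-\tfrac12\|z-u\|^2=\Gamma\big(\la v,u-z\ra+\tfrac\Gamma2\|v\|^2\big).
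\end{equation}

\begin{lemma}\label{base}
A run of $N$ DCA steps is an $(N,N,2N^2/c^3)$-routine.
\end{lemma}

\begin{proof}
Let $(b,F)$ be the average with equal weights. Summing Theorem~\ref{steer}(ii) with $D=0$ and $a=1$ gives
$$N\big(F-\phi(u)\big)+\tfrac12\|x'-u\|^2+c^3\textstyle\sum_i\ell_i^2\le\tfrac12\|x-u\|^2.$$
Both $\|b-x\|^2$ and $\|x'-x\|^2$ are at most $N\sum_i\ell_i^2$. By \eqref{id}, (R1) holds with $v=(x-x')/N$. Property (R2) follows from Theorem~\ref{steer}(iii).
\end{proof}

Fix an $(A,N,P)$-routine with $A\ge2$ and $P\ge c^{-3}$, and put
$$\gamma:=A/2,\qquad\eta:=e^{-4c^2N},\qquad Q:=(N+1)^2\gamma P.$$
The following procedure imitates a call of this routine at a target $z$ while the iterate is at $x$.

\begin{algorithm}[Block]\label{A3}\leavevmode
\begin{description}
\item[Step 1.] Starting from $(x,z)$, perform $N$ successive steering steps. If one of them has weight $a>\gamma$, execute it with $t=1$ instead and end the block at once.
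\item[Step 2.] If the block has not ended, run the routine from the current iterate.
\end{description}
\end{algorithm}

\begin{lemma}\label{block}
A block uses at most $2N$ iterations. If $x'$ is its last iterate and $D:=\|z-x\|$, then it provides an average $(b,F)$, a vector $v$, and a number $s\ge0$ such that
\begin{gather}
\phi(u)\ge F+\la v,u-z\ra+\tfrac\gamma2\|v\|^2+s^2/Q-\eta D^2\quad\text{for all }u\in\R^n,\label{B1}\\
\|b-z\|+\|x'-b\|\le D+7s.\label{B2}
\end{gather}
\end{lemma}

\begin{proof}
The block consists of $I\le N$ unmodified steering steps $(x_i,z_i)\mapsto(x_{i+1},z_{i+1})$ and a last stage starting at $x_I$. If the last stage is the routine, let $(b^\circ,F^\circ,v^\circ)$ be its output. If it is the modified step, let this triple be $(y_I,\phi(y_I),v_I)$. Put
$$z':=z_I-\gamma v^\circ,\qquad\varrho:=\big(\|b^\circ-x_I\|^2+\|x'-x_I\|^2\big)^{1/2}.$$
We claim that
\begin{equation}\label{last}
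\gamma\big(F^\circ-\phi(u)\big)+\tfrac12\|z'-u\|^2+\varrho^2/P\le\tfrac12\|z_I-u\|^2+\eta D^2.
\end{equation}
For the modified step we have $q_I>\gamma\ge1$ and $\varrho^2=2\|d_I\|^2\le3\ell_I^2$, so \eqref{anya} with $a'=\gamma$ gives \eqref{last}. For the routine, multiply (R1) by $\gamma\ge1$ and use \eqref{id} together with
$$\gamma\la v^\circ,x_I-z_I\ra\le\tfrac12\gamma^2\|v^\circ\|^2+\tfrac12\|x_I-z_I\|^2.$$
Here $I=N$, so $\|x_I-z_I\|^2\le\eta D^2$ by Theorem~\ref{steer}(i), and \eqref{last} follows again.

Let $\Gamma:=\gamma+\sum_{i<I}a_i$, so that $1\le\gamma\le\Gamma\le(N+1)\gamma$. Define
\begin{gather*}
(b,F):=\frac1\Gamma\Big(\gamma(b^\circ,F^\circ)+\sum_{i<I}a_i\big(y_i,\phi(y_i)\big)\Big),\\
v:=\frac{z-z'}\Gamma,\qquad s:=\varrho+\sum_{i<I}\hat a_i(\ell_i+D_i).
\end{gather*}
Add \eqref{last} to the inequalities of Theorem~\ref{steer}(ii). Since $c^3\ge1/P$ and $\hat a_i\ge\hat a_i^2$, the Cauchy--Schwarz inequality gives
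$$\Gamma\big(F-\phi(u)\big)+\tfrac12\|z'-u\|^2+\frac{s^2}{(N+1)P}\le\tfrac12\|z-u\|^2+\eta D^2.$$
Dividing by $\Gamma$ and using \eqref{id}, we obtain \eqref{B1}.

For \eqref{B2}, consider the point $\tilde b:=z_I+(\gamma/\Gamma)(x_I-z_I)$ of the segment $[z_I,x_I]$. Theorem~\ref{steer}(ii) gives $\|z_i-z_I\|\le s-\varrho$ for $i\le I$. Hence $\|y_i-z_I\|\le2(\ell_i+D_i)+s$ for $i<I$. As $a_i/\Gamma\le\hat a_i$ and $\sum_{i<I}a_i/\Gamma\le1$,
$$\|b-\tilde b\|\le\varrho+\sum_{i<I}\frac{a_i}\Gamma\|y_i-z_I\|\le3s.$$
Consequently,
$$\|b-z\|+\|x'-b\|\le6s+\|z-z_I\|+\|z_I-x_I\|+\|x_I-x'\|\le D+7s.\qedhere$$
\end{proof}

We now place Nesterov's scheme around the blocks. The outcome is again a routine, so the construction can be repeated.

\begin{proposition}\label{compose}
Suppose that an $(A,N,P)$-routine with $A\ge2$ and $P\ge c^{-3}$ is given. Let $K$ be a positive integer such that
$$P':=400N^2A^2PK^6\le e^{4c^2N}.$$
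Then there is an $(AK^2/16,\,2KN,\,P')$-routine.
\end{proposition}

\begin{proof}
Put $W_j:=\gamma j(j+1)/8$ and $\alpha_j:=W_{j+1}-W_j=\gamma(j+1)/4$, so that $2\alpha_j^2\le\gamma W_{j+1}$. Start with $x_0=b_0=u_0:=x$ and $F_0:=\phi(x)$. For $j=0,\dots,K-1$, run a block from the iterate $x_j$ with the target
$$z_j:=\frac{W_jb_j+\alpha_ju_j}{W_{j+1}}.$$
Denote its output by $x_{j+1}$, $(b_{j+1},F_{j+1})$, $v_j$, $s_j$, and set $u_{j+1}:=u_j-\alpha_jv_j$. This takes at most $2KN$ iterations in total.

Fix $u\in\R^n$ and write
$$E_j:=W_j\big(F_j-\phi(u)\big)+\tfrac12\|u_j-u\|^2,\qquad D_j:=\|z_j-x_j\|,\qquad T_j:=\sum_{i<j}\big(\alpha_i\|v_i\|+s_i\big).$$
Apply \eqref{B1} at $b_j$ with weight $W_j$ and at $u$ with weight $\alpha_j$. Since $\phi(b_j)\le F_j$ and $W_jb_j+\alpha_ju-W_{j+1}z_j=\alpha_j(u-u_j)$, we get
\begin{align}
E_{j+1}-E_j&\le\tfrac12\alpha_j^2\|v_j\|^2-W_{j+1}\big(\tfrac\gamma2\|v_j\|^2+s_j^2/Q-\eta D_j^2\big)\notag\\
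&\le-\frac{(\alpha_j\|v_j\|+s_j)^2}{8Q}+\eta W_KD_j^2,\label{pot}
\end{align}
where we used $W_{j+1}\ge1/4$ and $Q\ge1$.

Next we bound $D_j$ in terms of $T_j$. Let $\Lambda_j:=\|b_j-x\|+\|x_j-b_j\|$ and $\vartheta:=\alpha_j/W_{j+1}\in(0,1]$. From $\|u_j-x\|\le T_j$ we obtain
$$\|z_j-x\|\le(1-\vartheta)\|b_j-x\|+T_j,\qquad D_j\le\|x_j-b_j\|+\vartheta\|b_j-x\|+T_j.$$
Thus $\|z_j-x\|+D_j\le\Lambda_j+2T_j$, and \eqref{B2} yields
$$\Lambda_{j+1}\le\|z_j-x\|+D_j+7s_j\le\Lambda_j+7T_{j+1}.$$
It follows that $\Lambda_j\le7jT_j$ for $j\le K$ and $D_j\le7KT_j$ for $j<K$.

Since $W_K\le\gamma K^2/4$ and $\gamma Q\le N^2A^2P$, we have
\begin{equation}\label{const}
1600\,QK^4W_K\le P'\le1/\eta.
\end{equation}
Summing \eqref{pot} therefore gives, for every $j\le K$,
\begin{equation}\label{pot2}
E_j-E_0\le-\frac{T_j^2}{8QK}+49\eta K^3W_KT_j^2\le-\frac{T_j^2}{16QK}.
\end{equation}

The new routine returns $(b_K,F_K)$ and $v:=(x-u_K)/W_K$. Observe that $W_K\ge AK^2/16$ and
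$$\|b_K-x\|^2+\|x_K-x\|^2\le2\Lambda_K^2\le98K^2T_K^2.$$
Dividing \eqref{pot2} with $j=K$ by $W_K$ and using \eqref{id} and \eqref{const}, we arrive at (R1).

We verify (R2) by induction on the blocks. Suppose that all points $y$ computed before block $j$ satisfy $\phi(y)\ge\phi(u)$, and that they and $x_j$ lie in $\mathcal B:=B(u,\|x-u\|)$. Then $b_j\in\mathcal B$ and $W_j(F_j-\phi(u))\ge0$, so $u_j\in\mathcal B$ by \eqref{pot2}. Hence $z_j\in\mathcal B$. By Theorem~\ref{steer}(iii) and property (R2) of the given routine, block $j$ stays in $\mathcal B$ as long as $\phi(y)\ge\phi(u)$.
\end{proof}

\section{Convergence Analysis}\label{s6}

We return to general $L$. Let $N_0$ be the least positive integer such that $400N^{18}\le e^{c^2N}$ for all integers $N\ge N_0$. Then
$$c^2N_0\ge5,\qquad N_0=O\big(\tau^{-2}\log(1/\tau)\big).$$
For $A\ge1$, define
$$\mathcal N(A):=2\cdot8^{\log^*A}\sqrt{N_0A}.$$
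Here is the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)} with $\mu=0$, and let $\theta\in(0,\sigma/2)$ and $A\ge1$. There is a deterministic rule for Algorithm~{\rm\ref{A1}} that, from any $x^0$ and within $\mathcal N(A)$ iterations, achieves
\begin{equation}\label{rate}
\min_k\phi(y^k)\le\phi(u)+\frac{L\|u-x^0\|^2}{2A}\quad\text{for all }u\in\R^n.
\end{equation}
Each iteration evaluates $\nabla h$ only at $x^k$ and solves at most two subproblems $Y(\cdot)$. The run has property {\rm(R2)}. In particular, if $\phi$ has a minimizer in $B(x^0,R)$ and $\kappa:=LR^2/\varepsilon\ge1$, then $\phi(y^k)-\bar\phi\le\varepsilon$ is reached within $\mathcal N(\kappa)$ iterations.
\end{theorem}

\begin{proof}
Normalize $L=1$. Since $\la v,u-x\ra+\frac A2\|v\|^2\ge-\|u-x\|^2/(2A)$, property (R1) implies \eqref{rate}. It thus suffices to construct an $(A,N,P)$-routine with $N\le\mathcal N(A)$ and some $P$. If $A\le N_0$, then $\lceil A\rceil\le2\sqrt{N_0A}$ DCA steps suffice by Lemma~\ref{base}. Suppose that $A>N_0$.

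Put $A_0:=N_0$ and define recursively
$$X_i:=c^2N_i/2,\qquad K_i:=\lfloor e^{X_i}\rfloor,\qquad N_{i+1}:=2K_iN_i,\qquad A_{i+1}:=A_iK_i^2/16.$$
The definition of $N_0$ gives $K_i\ge N_i\ge32$. By induction,
\begin{equation}\label{eff}
2\le A_i=\frac{N_i^2}{64^iN_0}\le N_i^2.
\end{equation}
We claim that an $(A_i,N_i,N_i^{12})$-routine exists for each $i$. For $i=0$ this follows from Lemma~\ref{base} and $N_0\ge c^{-2}$. If the claim holds for $i$, then Proposition~\ref{compose} applies with every $K\le K_i$, because
$$P'\le400N_i^{18}K^6\le e^{c^2N_i}e^{6X_i}=e^{4c^2N_i}.$$
For $K=K_i$ we also have $400N_i^{18}K_i^6\le(2K_iN_i)^{12}$, which proves the claim for $i+1$.

Let $i$ be the index with $A_i<A\le A_{i+1}$, and take $K:=\lceil4\sqrt{A/A_i}\,\rceil$. Then $K\le K_i$ and $K\le5\sqrt{A/A_i}$. Proposition~\ref{compose} gives a routine whose first parameter is at least $A$. By \eqref{eff}, its length is at most
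$$2KN_i\le10\cdot8^i\sqrt{N_0A}.$$
It remains to bound $i$. We have $X_0\ge1$, $X_{j+1}=2K_jX_j\ge e^{X_j}$, and $A_{j+1}\ge2K_j\ge e^{X_j}$. Hence $A>A_i\ge\exp^{(i)}(1)$, which means that $i+1\le\log^*A$. The length is therefore at most $\mathcal N(A)$.
\end{proof}

The special case of gradient descent can be stated without DC terminology.

\begin{corollary}\label{gd}
Let $f$ be convex with an $M$-Lipschitz gradient and a minimizer $x^*$, and let $\tau\in(0,1/4)$ and $A\ge1$. There is a deterministic method of the form
$$x^{k+1}=x^k-s_k\big(\nabla f(x^k)+e^k\big),\qquad s_k>0,\qquad\|e^k\|\le\tau\|\nabla f(x^k)\|,$$
which uses only the gradients at its iterates and satisfies
$$\min_{k<\mathcal N(A)}f(x^k)-f(x^*)\le\frac{6M\|x^0-x^*\|^2}A.$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to $g=M\|\cdot\|^2$ and $h=g-f$, with $L=2M$ and $\sigma=M$. After normalization, Algorithm~\ref{A2} has $v=\nabla f(x)/L$. By \eqref{size}, the iteration has the stated form and $\|d^k\|\le\frac4{7M}\|\nabla f(x^k)\|$. Put $G:=\sqrt{f-f(x^*)}$. We have $\|\nabla f\|\le\sqrt{2M}\,G$, so $G$ is $\sqrt{M/2}$-Lipschitz and $G(y^k)\ge\frac37G(x^k)$. The estimate now follows from \eqref{rate}.
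\end{proof}

\begin{remark}
In Corollary~\ref{gd}, each $x^k-x^0$ lies in the span of the preceding gradients. For such methods and $1\le k\le(n-1)/2$, the worst-case error after $k$ steps is at least $3M\|x^0-x^*\|^2/(32(k+1)^2)$; see \cite[Theorem~2.1.7]{N04}. Hence, for fixed $\tau$, the bound $\mathcal N(A)$ is optimal up to a constant multiple of $8^{\log^*A}$.
\end{remark}

Next we obtain convergence of the whole sequence.

\begin{theorem}\label{linear}
Assume {\rm(H1)--(H3)} with $\mu=0$, and let $\theta\in(0,\sigma/2)$. Suppose that the set $S$ of minimizers is nonempty and that $\phi-\bar\phi\ge\frac m2\dist(\cdot,S)^2$ for a known $m\in(0,L]$. Then Algorithm~{\rm\ref{A1}} can be run in cycles of at most $\mathcal N(16L/m)+N_0$ iterations, each of which halves the distance from the iterate to $S$. A cycle that starts at $x$ stays in $B(u,\|x-u\|)$ for every $u\in S$. The sequence $(x^k)$ converges to a point of $S$, and $\sum_k\nu_k<\infty$.
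\end{theorem}

\begin{proof}
Let a cycle start at $x$, and put $r:=\dist(x,S)$. Apply Theorem~\ref{main} with $A=16L/m$. Let $x'$ be the last iterate and $z$ the best of the points $y^k$. Then $\phi(z)-\bar\phi\le mr^2/32$, so $\dist(z,S)\le r/4$. By (R2), $\|z-x'\|\le2r$.

Now perform $N_0$ successive steering steps from $(x',z)$. By Theorem~\ref{steer}(ii), the target remains within $r/4$ of $S$. By Theorem~\ref{steer}(i), its final distance from the iterate is at most $2re^{-2c^2N_0}\le r/4$. Thus the cycle ends within $r/2$ of $S$. The assertion on balls follows from (R2) and Theorem~\ref{steer}(iii).

Every step of the cycle has length at most $2r$, so the whole sequence has finite length and converges to a point of $S$. Since $\phi$ is Lipschitz on bounded sets, \eqref{nu} gives $\nu_k=O(\|x^{k+1}-x^k\|)$, which is summable.
\end{proof}

\section{Iteration-Complexity Analysis}\label{s7}

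We now allow $\mu>0$ and measure progress by $\|d^k\|$, as in \cite{FMSS}. This also measures stationarity: the vector $\xi^k-\nabla h(y^k)$ belongs to the limiting subdifferential $\partial g(y^k)-\nabla h(y^k)$ of $\phi$ at $y^k$, and its norm is at most $(\theta+L+\mu)\|d^k\|$. Put $\Delta:=\phi(x^0)-\bar\phi$. The bound of \cite[Section~7]{FMSS} for reaching $\|d^k\|\le\delta$ is
$$\frac{\Delta+\sum_k\nu_k}{(\sigma/2-\theta)\delta^2}\ \ge\ \frac{2\Delta}{L\delta^2}.$$

\begin{theorem}\label{nonconvex}
Assume {\rm(H1)--(H3)}, and let $\theta\in(0,\sigma/2)$, $0<\mu\le\theta/2$, and $\delta>0$. There is a deterministic rule for Algorithm~{\rm\ref{A1}} that reaches $\|d^k\|\le\delta$ within
$$C\,\tau^{-3}\sqrt{\log(1/\tau)}\;8^{\log^*(L/\mu)}\left(\sqrt{\frac\mu L}\,\frac\Delta{L\delta^2}+\sqrt{\frac L\mu}\,\log\frac L\mu\right)$$
iterations, where $C$ is an absolute constant. Each iteration evaluates $\nabla h$ only at $x^k$ and solves at most three subproblems $Y(\cdot)$.
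\end{theorem}

\begin{proof}
At every iterate $x$ we first test whether
\begin{equation}\label{test}
\|Y(\nabla h(x))-x\|\le\delta.
\end{equation}
If so, we take the exact DCA step and finish. The run is divided into epochs. For an epoch that starts at $\bar x$, put
$$R:=\frac{\theta\delta}{16\mu},\qquad\tilde h:=h-\mu\|\cdot-\bar x\|^2,\qquad\psi:=g-\tilde h=\phi+\mu\|\cdot-\bar x\|^2.$$
The function $\tilde h$ is strongly convex with modulus $\sigma-2\mu>\theta$, and its gradient is $L$-Lipschitz by \eqref{sm}. Hence Section~\ref{s6} applies to the pair $(g,\tilde h)$ with tolerance $\theta/2$. In this proof, $N_0$ and $\mathcal N$ refer to that tolerance. The function $\psi$ is strongly convex with modulus $\mu$; let $p$ be its minimizer.

Suppose that $x\in B(\bar x,2R)$ and that \eqref{test} fails. We claim that a pair $(y,\xi)$ admissible at $x$ for $(g,\tilde h)$ with tolerance $\theta/2$ satisfies \eqref{adm} for $(g,h)$. Indeed, with $d=y-x$,
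$$\|\xi-\nabla h(x)\|\le\tfrac\theta2\|d\|+4\mu R=\tfrac\theta2\|d\|+\tfrac\theta4\delta.$$
Since $Y$ is $(1/L)$-Lipschitz, $\delta<\|Y(\nabla h(x))-x\|\le\frac54\|d\|+\frac18\delta$. Thus $\delta<2\|d\|$, and the claim follows. Iterations for $\psi$ that start in $B(\bar x,2R)$ are therefore iterations of Algorithm~\ref{A1} for $\phi$, with $\nu_k$ given by \eqref{nu}.

In each epoch we run the rule of Theorem~\ref{main} for $\psi$ with $A=2L/\mu$. As soon as a computed point satisfies
\begin{equation}\label{succ}
\psi(y)\le\psi(\bar x)-\mu R^2/4,
\end{equation}
we take $t=1$ and begin a new epoch at $y$. Such an epoch decreases $\phi$ by at least $\mu R^2/4$, so there are at most $4\Delta/(\mu R^2)$ of them.

Suppose first that $\|p-\bar x\|\ge R$, and let $u$ be the point of $[\bar x,p]$ at distance $R$ from $\bar x$. Strong convexity gives $\psi(u)\le\psi(\bar x)-\mu R^2/2$. Until \eqref{succ} occurs, all computed points satisfy $\psi(y)>\psi(u)$. By (R2), the iterates stay in $B(u,R)\subset B(\bar x,2R)$. By \eqref{rate}, either \eqref{test} or \eqref{succ} occurs within $\mathcal N(2L/\mu)$ iterations.

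Suppose next that $\|p-\bar x\|<R$. Then (R2) with $u=p$ keeps the iterates in $B(p,R)\subset B(\bar x,2R)$. Only in this case can the rule be completed without \eqref{test} or \eqref{succ}. If that happens, we no longer check \eqref{succ} and apply the cycles of Theorem~\ref{linear} to $\psi$, with $m=\mu$. They remain in $B(p,R)$. Since $4R/\delta\le L/\mu$, after $\lceil\log_2(L/\mu)\rceil$ cycles we have $\|x-p\|\le\delta/4$. Using $p=Y(\nabla h(p)-2\mu(p-\bar x))$, we find
$$\|Y(\nabla h(x))-x\|\le3\|x-p\|+2\mu R/L\le\delta,$$
so \eqref{test} holds.

The total number of iterations is at most
$$1+\Big(1+\frac{1024\mu\Delta}{\theta^2\delta^2}\Big)\mathcal N(2L/\mu)+\big\lceil\log_2(L/\mu)\big\rceil\big(\mathcal N(16L/\mu)+N_0\big).$$
As $\log^*(16L/\mu)\le\log^*(L/\mu)+2$, this gives the stated bound.
\end{proof}

The last result shows that the errors alone do not produce these rates, whichever way they are chosen.

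\begin{proposition}\label{lower}
Let $n=1$, $0<m\le L/2$, $g(x)=\frac L2x^2$, $h(x)=\frac{L-m}2x^2$, $\sigma=L/2$, and $\theta\in[0,L/4)$. Consider any run of Algorithm~{\rm\ref{A1}} from $x^0=R>0$ in which one of the points $y^0,x^1,\dots,y^{N-1},x^N$ lies in $[-R/2,R/2]$.
\begin{itemize}
\item[\bf(i)] If $\lambda_k\le\Lambda$ for all $k$, then $N\ge3L/(8(1+\Lambda)m)$.
\item[\bf(ii)] If $\sum_{k<N}\nu_k\le V\Delta$, then $N\ge\omega/(4(1+V)m)$, where $\omega:=\min\{\rho,L/4-\theta\}$.
\end{itemize}
\end{proposition}

\begin{proof}
The assumption implies that $\sum_{k<N}(1+\lambda_k)|d^k|\ge R/2$. Condition \eqref{adm} reads $|Ld^k+mx^k|\le\theta|d^k|$. Hence $d^k$ has the sign of $-x^k$ and
$$\tfrac45m|x^k|/L\le|d^k|\le\tfrac43m|x^k|/L.$$
In (i) we may suppose that $\frac43(1+\Lambda)m/L\le1$, since otherwise the asserted bound is less than one. Then $x^k\in[0,R]$ for all $k$, and so $R/2\le\frac43N(1+\Lambda)mR/L$.

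For (ii), we use the descent inequality of \cite[Section~4]{FMSS},
$$\phi(x^{k+1})\le\phi(x^k)-(\sigma/2-\theta+\rho\lambda_k^2)\|d^k\|^2+\nu_k.$$
Summing it and applying the Cauchy--Schwarz inequality, we get
$$\frac{R^2}4\le2N\sum_{k<N}(1+\lambda_k^2)|d^k|^2\le\frac{2N(1+V)\Delta}\omega.$$
It remains to substitute $\Delta=mR^2/2$.
\end{proof}

In this example, reaching either the accuracy $\varepsilon=mR^2/8$ or the residual $\delta=mR/(4L)$ requires entering $[-R/2,R/2]$, and $LR^2/\varepsilon=\Delta/(L\delta^2)=8L/m$. Therefore the unaccelerated orders $LR^2/\varepsilon$, $L/m$, and $\Delta/(L\delta^2)$ cannot be improved with bounded boosts. For fixed $\rho/L$ and $\theta/L$, they cannot be improved with a monotone linesearch either.

\section{Conclusions}\label{s8}

For DC programs with strongly convex components and a Lipschitz gradient $\nabla h$, any positive admissible tolerance lets InmBDCA follow an accelerated scheme when $\mu$ is zero or at most $\theta/2$. For $\mu=0$, the resulting complexity has the optimal order up to the factor $8^{\log^*A}$. The errors must be chosen deliberately. The constants in our construction are large, and we make no claim about its practical performance.

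Several questions remain open. We do not know whether the factor $8^{\log^*A}$ can be removed, or what the best dependence on $\tau$ is. It would also be of interest to replace $\mu$ in (H3) by the weak convexity modulus of $\phi$ itself, and to allow a nondifferentiable second component.

\begin{thebibliography}{99}\small
\bibitem{AKT} H. Abbaszadehpeivasti, E. de Klerk, and A. Taylor, On the convergence rate of the boosted difference-of-convex algorithm (DCA), arXiv:2510.16569.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.
\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018).
\bibitem{AV} F. J. Arag\'on Artacho and P. T. Vuong, The boosted difference of convex functions algorithm for nonsmooth functions, SIAM J. Optim. 30 (2020).
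\bibitem{B} A. Beck, First-Order Methods in Optimization, SIAM, 2017.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Accelerated methods for nonconvex optimization, SIAM J. Optim. 28 (2018).
\bibitem{KGT} E. de Klerk, F. Glineur, and A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017).
\bibitem{OT} W. de Oliveira and M. P. Tcheou, An inertial algorithm for DC programming, Set-Valued Var. Anal. 27 (2019).
\bibitem{FMSS} O. P. Ferreira, B. S. Mordukhovich, W. M. S. Santos, and J. C. O. Souza, An inexact boosted difference of convex algorithm for nondifferentiable functions, arXiv:2412.05697.
\bibitem{FSS} O. P. Ferreira, E. M. Santos, and J. C. O. Souza, A boosted DC algorithm for non-differentiable DC components with non-monotone line search, Comput. Optim. Appl. 88 (2024).
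\bibitem{GDH} R. Gaucher, A. Dieuleveut, and H. Hendrikx, From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity, arXiv:2602.03329.
\bibitem{GT} S. Gratton and Ph. L. Toint, Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof, arXiv:2601.15970.
\bibitem{GSW} B. Grimmer, K. Shu, and A. L. Wang, Accelerated objective gap and gradient norm convergence for gradient descent via long steps, arXiv:2403.14045.
\bibitem{KMM} W. Kong, J. G. Melo, and R. D. C. Monteiro, Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs, SIAM J. Optim. 29 (2019).
\bibitem{LMH} H. Lin, J. Mairal, and Z. Harchaoui, Catalyst acceleration for first-order convex optimization: From theory to practice, J. Mach. Learn. Res. 18 (2018).
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013).
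\bibitem{N83} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983).
\bibitem{N04} Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{PL} T. Pham Dinh and H. A. Le Thi, Convex analysis approach to DC programming: Theory, algorithms and applications, Acta Math. Vietnam. 22 (1997).
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999).
\bibitem{WCP} B. Wen, X. Chen, and T. K. Pong, A proximal difference-of-convex algorithm with extrapolation, Comput. Optim. Appl. 69 (2018).
\bibitem{Y} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953).
\end{thebibliography}
\end{document}
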